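# How Steep Hyperbolic Sigma-Pi Units Must Be for Stable One-Shot Learning on Regular Training Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Lenze's one-shot learning scheme interpolates arbitrary data on the grid $\{0,\dots,J\}^n$ with one hyperbolic sigma-pi unit per cell. Units of fixed steepness suffice for this. We determine how steep they must be if the network is also to be stable between the grid points, that is, to have a bounded Lebesgue constant. We keep the learning rule and the saturated responses of the units on the grid, but allow every unit its own steepness and any centre in its cell, chosen independently of the data. For $n\ge3$ and every continuous sigmoid of bounded variation that equals the step function outside $[-1,1]$, the least possible maximal steepness has exact order $J^{\gamma_n}$. Here $\gamma_n$ is the value of an explicit finite minimax problem for permutations. It is asymptotic to $n^2/3$ and equals $n(n-2)/3$ whenever $2n+1$ is prime. In the prime case, optimal networks arise by shearing the lattice of centres according to a spatially balanced Latin square. Within the same class of networks, the order $J^{\gamma_n}$ is also the threshold for uniform convergence to every continuous function.*

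**Keywords**—Sigma-pi neural networks, Hyperbolic interpolation operators, One-shot learning, Lebesgue constants, Lower bounds for weights, Spatially balanced Latin squares.

## 1. INTRODUCTION

Sigma-pi units multiply their inputs before applying a sigmoid, and so capture correlations that a first-order unit cannot (cf. Rumelhart & McClelland, 1986; Giles & Maxwell, 1987). Lenze (1994) showed that on a regular grid such networks need no iterative training. He centres one hyperbolic unit $\sigma(\beta\prod_k(t_k-x_k))$ at the midpoint $t$ of every cell and takes a mixed difference of the data as its output weight. The network reproduces all training values once the steepness $\beta$, measured for mesh width 1, exceeds a constant. Error estimates and the complexity of related operators have also been studied (cf. Lenze, 1992, 1993, 1996). We know of no earlier lower bound for the steepness that good behaviour *between* the grid points requires. This quantity matters because $\beta$ is, up to sign, the highest-order weight of the unit.

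We solve this problem for Lenze's learning rule in dimension $n\ge3$, for continuous sigmoids that equal the step function outside $[-1,1]$. The centres and steepnesses may be chosen freely, provided that they do not depend on the data and each unit stays in its cell and saturated on the grid. If the grid has $J+1$ points per axis and the network has Lebesgue constant $\Lambda$, we prove that some unit has steepness at least

$$\exp(-C\Lambda)\,J^{\gamma_n},\qquad \gamma_3,\gamma_4,\gamma_5,\gamma_6,\gamma_7,\ldots=1,3,5,8,12,\ldots$$

For sigmoids of bounded variation we construct stable networks that attain the order $J^{\gamma_n}$. Since $\gamma_n\ge n(n-2)/3$, stable learning of $N$ samples in this class requires weights of order at least $N^{(n-2)/3}$, although interpolation alone requires only bounded weights. The exponent is governed by a balance problem known from the design of field experiments (cf. Gomes, Sellmann, van Es, & van Es, 2004).

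## 2. NOTATION AND RESULTS

Let $n\ge3$ and $J\ge1$ be integers, and put

$$G:=\{0,\dots,J\}^n,\qquad I:=\{-1,\dots,J\}^n,\qquad \mathbf e:=(1,\dots,1).$$

The coordinate unit vectors are $\mathbf e_1,\dots,\mathbf e_n$, and inequalities between vectors are meant componentwise. Training data $f:G\to\mathbb R$ are extended by zero to $\mathbb Z^n$. The mixed difference of a function $g$ over a box $[u,v]$ is

$$\Delta_g[u,v]:=\sum_{x\text{ corner of }[u,v]}(-1)^{\#\{k:\,x_k=u_k\}}g(x).$$

Throughout, $\sigma:\mathbb R\to\mathbb R$ is a **continuous** function with

$$\sigma(\xi)=0\quad(\xi\le-1),\qquad \sigma(\xi)=1\quad(\xi\ge1).\tag{1}$$

It need not be monotone. The letter $C$ denotes positive constants that depend only on $n$ and $\sigma$ and may change from line to line.

**DEFINITION 1.** *A layer consists of centres $t_j\in\mathbb R^n$ and steepnesses $\beta_j$, $j\in I$, such that*

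$$j_k<t_{j,k}<j_k+1\quad(1\le k\le n),\qquad \beta_j\prod_{k=1}^n\operatorname{dist}(t_{j,k},\mathbb Z)\ge1.\tag{2}$$

*Its units are $g_j:=\sigma\circ p_j$, where $p_j(x):=\beta_j\prod_k(t_{j,k}-x_k)$. Its network operator is*

$$\Omega f(x):=(-1)^n2^{1-n}\sum_{j\in I}g_j(x)\,\Delta_f[j,j+\mathbf e].\tag{3}$$

*Its maximal steepness and its Lebesgue constant are*

$$B:=\max_j\beta_j,\qquad \Lambda:=\sup\{|\Omega f(x)|:\ x\in[0,J]^n,\ \max_G|f|\le1\}.$$

Lenze's network is the case $t_j=j+\mathbf e/2$, $\beta_j=\beta\ge2^n$. By (2), every layer responds on the grid exactly as his does:

$$g_j(i)=\tfrac12+\tfrac12\prod_k\operatorname{sgn}(j_k+\tfrac12-i_k),\qquad i\in G.$$

Hence $\Omega f=f$ on $G$ (Lenze, 1994, Lemma 1). Indeed, if $f$ is the indicator of a point $l\in G$, the sum in (3) at $x=i$ equals $\frac12\prod_k(\operatorname{sgn}(l_k-\frac12-i_k)-\operatorname{sgn}(l_k+\frac12-i_k))$. In particular $\Lambda\ge1$. Note also that all $\beta_j\ge1$.

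**DEFINITION 2.** *A rank table consists of $n$ bijections $\pi_k:\{1,\dots,n\}\to\{0,\dots,n-1\}$ with $\pi_k(k)=0$, $1\le k\le n$. Minimizing over all rank tables, we set*

$$\gamma=\gamma_n:=\min_\pi\ \max_{a\ne b}\ \sum_{k=1}^n\min\{\pi_k(a),\pi_k(b)\}.\tag{4}$$

Clearly $1\le\gamma\le n^2$. We first prove the lower bound, then construct matching networks, and finally evaluate $\gamma_n$.

The idea of the lower bound is as follows. Stability forces the $k$th coordinates of the centres to be ordered almost lexicographically, which produces a rank table near most cells. By (4), the centres of some square of cells then lie very close to a plane parallel to two of the axes. Near this plane, units that are not steep enough respond in a hyperbolic pattern that is incompatible with stability.

Put $\varepsilon:=1/100$ and fix $\eta\in(0,\frac12]$ such that

$$|\sigma(\xi)-\sigma(\xi')|\le2^{-n}\varepsilon\qquad\text{whenever }|\xi-\xi'|\le2\eta.\tag{5}$$

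Let $W:=[(1-\eta)J,J]$. For a box $X=[u,v]\subset W^n$ define

$$\chi_j(X):=(-1)^n2^{1-n}\Delta_{g_j}[u,v].$$

This quantity has three elementary properties.

* **(a)** If $|p_j|\ge1$ at all corners of $X$, then $\chi_j(X)=1$ if $t_j\in X$, and $\chi_j(X)=0$ otherwise.
* **(b)** If $|p_j|\le\eta$ at all corners, then $|\chi_j(X)|\le\varepsilon$.
* **(c)** Let $t_j$ be interior to $X$ and let $a\ne b$. If $|p_j|\le\eta$ at the corners with $(x_a,x_b)=(u_a,u_b)$, and $|p_j|\ge1$ at all other corners, then $|\chi_j(X)-\frac34|\le\varepsilon$.

In case (a), we have $g_j(x)=\frac12+\frac12\prod_k\operatorname{sgn}(t_{j,k}-x_k)$ at the corners, and the mixed difference factorizes. Property (b) follows from (5). In case (c), the coefficient of $g_j(x)$ in $\chi_j(X)$ is $2^{1-n}\operatorname{sgn}p_j(x)$. Group the corners according to $(x_a,x_b)$. Each of the four groups contains $2^{n-3}$ corners of either sign. Three groups therefore contribute $\frac14$ each, and the fourth contributes at most $\varepsilon$ in modulus.

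**LEMMA 1.** *For every box $X\subset W^n$ there is a function $\mu_X:G\to\mathbb R$ such that*

$$\sum_{i\in G}|\mu_X(i)|\le2^n\Lambda,\qquad \Big|\chi_j(X)-\sum_{i\le j}\mu_X(i)\Big|\le\varepsilon\quad(j\in G).\tag{6}$$

*Proof.* Let $h_i$ be the image under $\Omega$ of the indicator of $i$, and put $\mu_X(i):=(-1)^n\Delta_{h_i}[u,v]$. The first inequality holds because $\sum_i|h_i(x)|\le\Lambda$ at each corner.

Now apply (3) to the indicator of $\{i\in G:i\le j\}$. Only the units $l$ with $l_k\in\{-1,j_k\}$ for all $k$ receive nonzero weights, and we obtain

$$\sum_{i\le j}\mu_X(i)=\chi_j(X)+\sum_l\pm\chi_l(X).$$

The last sum has $2^n-1$ terms, and each of its indices has a coordinate $l_k=-1$.

Fix such $l$ and $k$. Pair the corners $x,x'$ that differ only in $x_k=u_k$, $x'_k=v_k$. Since $t_{l,k}<0$, the ratio $p_l(x)/p_l(x')$ lies in $[1-\eta,1]$. If $|p_l(x')|\ge2$, then $g_l(x)=g_l(x')$ by (1). Otherwise (5) applies. Thus $|\chi_l(X)|\le2^{-n}\varepsilon$. ∎

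For an integer $L\ge1$, call an integer $z$ *$(X,L)$-critical in direction $a$* if

$$\sum_{|i_a-z|\le L}|\mu_X(i)|>\varepsilon.$$

By (6), each direction has at most $C\Lambda L$ critical integers. When we call a coordinate $j_a$ critical, we mean in direction $a$.

Let $Q_{ab}(j,L)$ consist of the indices that differ from $j$ only in the coordinates $a,b$, and there by at most $L$. If neither $j_a$ nor $j_b$ is $(X,L)$-critical, then (6) gives

$$|\chi_{j'}(X)-\chi_j(X)|\le4\varepsilon,\qquad j'\in Q_{ab}(j,L)\cap G.\tag{7}$$

Let $P$ be the set of $j\in G$ whose coordinates all lie in the middle third of $W$. Choose $J_0=J_0(n,\sigma)\ge9$ so that the following hold for $J\ge J_0$:

* $\#P\ge(\eta J/4)^n$ and $(\eta/4)^{n-1}J\ge1$;
* every point within maximum-norm distance $4\sqrt J$ of $P$ lies in $W^n$, at distance at least $\eta J/4$ from its boundary.

The second condition keeps all boxes used below inside $W^n$ and all indices inside $G$.

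We call $j\in P$ *$L$-flat in the plane $\{a,b\}$* if, for every $\theta$ with $L^{2n^2}J^{-\gamma}\le\theta\le1$, there are numbers $\delta_k\in(0,1]$, $k\ne a,b$, such that

$$\prod_{k\ne a,b}\delta_k=\theta,\qquad |t_{j',k}-t_{j,k}|\le\delta_k\quad(j'\in Q_{ab}(j,L),\ k\ne a,b).\tag{8}$$

**LEMMA 2.** *Let $J\ge J_0$, and let $L$ be an integer with $\max\{2,\Lambda\}\le L\le J^{1/(4n)}$. Then all but at most $CJ^n/L$ indices in $P$ are $L$-flat in some plane.*

*Proof.* Put $K:=L^{2n}\le\sqrt J$ and $w_s:=KJ^{-s}\le\frac13$ for $1\le s\le n-2$. Given $j\in P$, $k$ and $s$, let $X_{k,s}(j)$ be the box whose $k$th side is

$$[z-w_s,\ z+2w_s],\qquad z:=w_s\lfloor t_{j,k}/w_s\rfloor,$$

and whose other sides equal $W$. We have $w_s(\eta J/4)^{n-1}\ge1$. Hence (a) shows, for $j'$ within distance $L$ of $j$, that

$$\chi_j(X_{k,s}(j))=1,\qquad \chi_{j'}(X_{k,s}(j))=0\ \text{ if }\ |t_{j',k}-t_{j,k}|\ge3w_s.\tag{9}$$

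For $a\ne k$, let $d_k(a)$ be the largest $s\in\{0,\dots,n-2\}$ such that $j_a$ is not $(X_{k,r}(j),L)$-critical for any $1\le r\le s$. Call $j$ *bad* if, for some $k$ and some $1\le s\le n-2$, at least $s$ directions $a\ne k$ have $d_k(a)<s$.

To count the bad indices, fix $k$ and $s$. There are at most $2J^{s+1}/K$ possibilities for $X_{k,s}(j)$. Each leaves at most two values for $j_k$. Each also determines $X_{k,r}(j)$ for all $r\le s$, because $w_r/w_s$ is an integer. If $j$ is bad for $k$ and $s$, then $s$ of its remaining coordinates are confined to sets of size at most $C\Lambda L$. The number of such $j$ is therefore at most

$$C\,\frac{J^{s+1}}K\,(\Lambda L)^sJ^{n-1-s}\le CJ^nL^{2s-2n}\le CJ^n/L.$$

Now suppose that $j$ is not bad. For each $k$, list the directions $a\ne k$ in nondecreasing order of $d_k(a)$. Let $\pi_k(a)\in\{1,\dots,n-1\}$ be the position of $a$ in this list, and put $\pi_k(k):=0$. This is a rank table. By (4) there are $a\ne b$ for which the numbers

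$$s_k:=\min\{\pi_k(a),\pi_k(b)\}\in\{1,\dots,n-2\},\qquad k\ne a,b,$$

have sum at least $\gamma$.

Both $d_k(a)$ and $d_k(b)$ are at least $s_k$. Otherwise the first $s_k$ directions of the list would make $j$ bad. Thus (7) applies to $X_{k,s_k}(j)$, and (9) yields

$$|t_{j',k}-t_{j,k}|<3w_{s_k}\le1,\qquad j'\in Q_{ab}(j,L),\ k\ne a,b.$$

The product of these bounds is at most $(3K)^{n-2}J^{-\gamma}\le L^{2n^2}J^{-\gamma}$. Enlarging them continuously towards 1 gives (8) for every required $\theta$. ∎

The next lemma shows that few units can have any given small steepness. Its last step counts rectangles of equal area along a hyperbola, a device familiar from discrepancy theory (cf. Roth, 1954).

**LEMMA 3.** *There is a constant $C_1=C_1(n,\sigma)$ with the following property. Let $J\ge J_0$ and $\beta\ge1$, and let $L=\ell^2$ for an integer $\ell$ such that*

$$\ell\ge\exp(C_1\Lambda),\qquad L\le J^{1/(4n)},\qquad \beta L^{2n^2+3}\le J^\gamma.\tag{10}$$

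*Then at most $C\Lambda J^n/\ell$ indices $j\in P$ satisfy $\beta\le\beta_j<2\beta$.*

*Proof.* Put $\kappa:=3^{-n}\eta$ and $q:=\lceil\kappa^{-3}\rceil$. Let $m$ be the largest integer with $q^m\le\ell$. Since $\Lambda\ge1$, a sufficiently large $C_1$ ensures

$$m>5\cdot2^n\Lambda,\qquad L\ge\max\{\Lambda,2/\kappa\}.\tag{11}$$

For each plane $\{a,b\}$, partition $\mathbb Z^n$ into *tiles*, that is, squares of $L\times L$ indices parallel to this plane. At most $CJ^n/L^2$ tiles meet $P$. Consider a tile $T$ containing an index $j^0$ that is $L$-flat in the plane $\{a,b\}$ of $T$. By Lemma 2, it suffices to show that $T$ contains at most $C\Lambda\ell L$ indices with $\beta\le\beta_j<2\beta$.

We use three boxes $X_1,X_2,X_3$, belonging to the numbers

$$\theta_1:=\frac1{\beta L^2},\qquad\theta_2:=\frac{\kappa}{2\beta L^2},\qquad\theta_3:=\frac1{\kappa\beta q^m}.$$

These lie in $[1/(\beta L^3),1]$, so by (10) we may apply (8) at $j^0$ to each of them. With the numbers $\delta_k$ belonging to $\theta_\nu$, give $X_\nu$ the sides

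$$[t_{j^0,k}-2\delta_k,\ t_{j^0,k}+2\delta_k],\qquad k\ne a,b.$$

For every $j\in T$, the coordinates $t_{j,k}$ are interior to these sides, and every corner $x$ of $X_\nu$ satisfies

$$\theta_\nu\le\prod_{k\ne a,b}|t_{j,k}-x_k|\le3^{n-2}\theta_\nu.\tag{12}$$

The first two boxes control the variation of the steepness. For $c=a,b$, give them the sides $[j^0_c-2L,j^0_c+2L]$. For $j\in T$, their corners then satisfy

$$\beta_j\theta_\nu L^2\le|p_j(x)|\le3^n\beta_j\theta_\nu L^2.$$

By (a) and (b),

$$\begin{aligned}\chi_j(X_1)&=1\ \text{ if }\beta_j\ge\beta,&\qquad|\chi_j(X_1)|&\le\varepsilon\ \text{ if }\beta_j\le\kappa\beta,\\ \chi_j(X_2)&=1\ \text{ if }\beta_j\ge2\beta/\kappa,&\qquad|\chi_j(X_2)|&\le\varepsilon\ \text{ if }\beta_j\le2\beta.\end{aligned}\tag{13}$$

Discard those $j\in T$ for which $Q_{ab}(j,\ell)\not\subset T$. Discard also those for which $j_a$ or $j_b$ is $(X_1,\ell)$-critical or $(X_2,\ell)$-critical. At most $C\Lambda\ell L$ indices are discarded.

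Suppose, for a contradiction, that a remaining index $j$ has $\beta\le\beta_j<2\beta$. Then (7) and (13) imply

$$\kappa\beta<\beta_{j'}<2\beta/\kappa,\qquad j'\in Q_{ab}(j,\ell).\tag{14}$$

Give $X_3$ the sides $[j_c,j_c+3\ell]$ for $c=a,b$, and consider the units

$$j(r,s):=j+q^r\mathbf e_a+q^s\mathbf e_b,\qquad0\le r,s\le m.$$

Their centres are interior to $X_3$. The $a$th coordinate of such a centre has distance between $q^r$ and $2q^r$ from $j_a$, and distance at least $\ell\ge q^m$ from $j_a+3\ell$. The same holds for $b$, with $s$ in place of $r$. By (12) and (14), the corners with $(x_a,x_b)=(j_a,j_b)$ satisfy

$$q^{r+s-m}\le|p_{j(r,s)}(x)|\le3^n\kappa^{-2}q^{r+s-m},$$

and all other corners satisfy $|p_{j(r,s)}(x)|\ge1$. Since $3^n\kappa^{-2}/q\le\eta$, properties (a) and (c) give

$$\chi_{j(r,s)}(X_3)=1\quad(r+s\ge m),\qquad|\chi_{j(r,s)}(X_3)-\tfrac34|\le\varepsilon\quad(r+s<m).$$

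For $1\le r\le m$, the mixed difference of these values over $\{r-1,r\}\times\{m-r,m-r+1\}$ has modulus at least $\frac14-\varepsilon$. By (6), it differs by at most $4\varepsilon$ from the sum of $\mu_{X_3}$ over a subset of the slab

$$j_a+q^{r-1}<i_a\le j_a+q^r.$$

Each of these $m$ disjoint slabs therefore carries $|\mu_{X_3}|$-mass at least $\frac14-5\varepsilon=\frac15$. Hence $m/5\le2^n\Lambda$, contrary to (11). ∎

Summing over all small steepnesses now gives the lower bound.

**THEOREM 1.** *Let $n\ge3$, and let $\sigma$ be continuous and satisfy (1). There is a constant $A=A(n,\sigma)$ such that, for every $J$, every layer satisfies*

$$B\ge\exp(-A\Lambda)\,J^{\gamma_n}.\tag{15}$$

*Proof.* Let $A$ be large and suppose that (15) fails. Since $B,\Lambda\ge1$, we have $J^\gamma>\exp A$, and so $J\ge J_0$. Put $\alpha:=1/(8n^3)$. For each $\beta\in\{1,2,4,\dots\}$ with $\beta\le B$, take

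$$\ell:=\lfloor(J^\gamma/\beta)^\alpha\rfloor.$$

The first condition in (10) holds because $\ell\ge\lfloor\exp(\alpha A\Lambda)\rfloor$. The other two follow from $\gamma\le n^2$ and $2\alpha(2n^2+3)\le1$. The intervals $[\beta,2\beta)$ cover all steepnesses, so Lemma 3 gives

$$(\eta J/4)^n\le\#P\le C\Lambda J^n\sum_\beta(\beta/J^\gamma)^\alpha\le C\Lambda\exp(-\alpha A\Lambda)J^n\le\frac{CJ^n}{\alpha A}.$$

The constant $C$ does not depend on $A$. For large $A$ this is impossible. ∎

We turn to the construction. Take a rank table attaining (4), put $M:=4(J+1)$, and let $1\le R\le M$. Define

$$t_{j,k}:=\frac12+\sum_{a=1}^nj_aM^{-\pi_k(a)},\qquad\beta_j:=\beta:=\frac{4^nM^{\gamma}}R.\tag{16}$$

Then $|t_{j,k}-j_k-\frac12|\le J/(M-1)<\frac14$ and $\beta\ge4^n$, so (16) is a layer. Let $\omega(f)$ be the largest value of $|f(i+\mathbf e_k)-f(i)|$ with $i,i+\mathbf e_k\in G$.

**THEOREM 2.** *Let $\sigma$ be continuous and satisfy (1). Assume either that*

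*(i) $R=1$ and $\sigma$ has bounded variation, or that*

*(ii) $1\le R\le M$, $\sigma\in C^1(\mathbb R)$, and $\sigma'$ has bounded variation.*

*Then the layer (16) satisfies $\Lambda\le C(1+\log R)$. Moreover, for all data $f$ and all cells $[i,i+\mathbf e]\subset[0,J]^n$,*

$$|\Omega f(x)-f(i)|\le C(1+\log R)\,\omega(f),\qquad x\in[i,i+\mathbf e].\tag{17}$$

*Proof.* Since $\omega(f)\le2\max|f|$, it suffices to prove (17). Fix $i$ and $x$. For $y\in\mathbb R^n$ put

$$\lambda_k(y):=\tfrac12+\sum_ay_aM^{-\pi_k(a)}-x_k,\qquad p:=\beta\prod_k\lambda_k,\qquad\varphi:=\sigma\circ p.$$

Thus $\varphi(j)=g_j(x)$.

Let $j\ne j'$ belong to $I$, and let $c$ be the direction of least rank $\pi_k(c)$ in which they differ. All coordinate differences are at most $M/4$. The term with $a=c$ in $\lambda_k(j)-\lambda_k(j')$ is therefore, in modulus, at least twice the sum of the moduli of the other terms. So this difference has the sign of $j_c-j'_c$, and its modulus is at least $\frac12\max_aM^{-\pi_k(a)}|j_a-j'_a|$.

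Choose $j^{(k)}\in I$ minimizing $|\lambda_k|$. For $j\ne j^{(k)}$, the number $\lambda_k(j)$ has the sign of $\lambda_k(j)-\lambda_k(j^{(k)})$ and at least half its modulus. Hence

$$|\lambda_k(y)|\ge\tfrac14M^{-\pi_k(a)}|y_a-j_a^{(k)}|\qquad\text{for all }k,a\text{ and }y\in I.\tag{18}$$

Put $Z_a:=\{i_a,j_a^{(1)},\dots,j_a^{(n)}\}$. Split the $a$th axis of $I$ into the single points of $Z_a$ and the maximal runs of consecutive integers outside $Z_a$. This splits $I$ into at most $(2n+3)^n$ *blocks*. Call a direction *free* for a block if the corresponding factor is one of these runs.

On a block, the signs of all $j_a-j_a^{(k)}$ are constant. If the block has a free direction, each $\lambda_k$ consequently has a constant nonzero sign there. Both sides of (18) are then affine on the convex hull of the block, so (18) holds on that hull. For a free direction $a$, we also have $\operatorname{dist}(y_a,Z_a)\ge1$ on the hull.

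Suppose that two directions $a,b$ are free. For each $k$, apply (18) with whichever of $a,b$ has the smaller rank. For $k=b$ this is $b$. By (4) and (16),

$$|p(y)|\ge\operatorname{dist}(y_b,Z_b)/R\tag{19}$$

on the hull. If a third direction $c$ is free, we may use it for $k=c$ and gain a factor of at least $M$, so that $|p|\ge1$. Thus $\varphi$ is constant on blocks with three or more free directions. In case (i), it is also constant on blocks with two free directions.

For a function on a block, let $\|\cdot\|_*$ be the least sum of absolute coefficients in a representation by indicators of sub-blocks, that is, of products of integer intervals. This is a norm. In one variable it is at most the supremum norm plus the total variation. We claim that on every block

$$\|\varphi\|_*\le C(1+\log R).\tag{20}$$

Along a coordinate line, $p$ is a polynomial of degree at most $n$. Hence $\|\varphi\|_*\le(n+1)\operatorname{Var}\sigma$ on any line of a block. Only case (ii) with exactly two free directions $a,b$ remains. Telescoping in direction $b$ from the first line $y_b=y^0$ gives

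$$\|\varphi\|_*\le\|\varphi(\cdot,y^0)\|_*+\int\|\partial_b\varphi(\cdot,y_b)\|_*\,dy_b,$$

where the integral runs over the $b$th side of the hull.

Fix $y_b$ and put $d:=\operatorname{dist}(y_b,Z_b)$. The function $\partial_b\varphi=\sigma'(p)\,\partial_bp$ vanishes where $|p|\ge1$. By (19), it vanishes on the whole line if $d\ge R$. Where $|p|\le1$, (18) gives

$$|\partial_bp|\le\sum_k\frac{M^{-\pi_k(b)}}{|\lambda_k|}\le\frac{4n}d.$$

The range of $y_a$ splits into at most $2n$ intervals on which both $p$ and $\partial_bp$ are monotone. In each of them, $\{|p|\le1\}$ is an interval. As $\sigma'$ has bounded variation, the supremum norm and the variation of $\partial_b\varphi(\cdot,y_b)$ are at most $C/d$. Integration over $1\le d\le R$ proves (20).

Finally, interpolation at $i$ gives

$$\Omega f(x)-f(i)=(-1)^n2^{1-n}\sum_{j\in I}(\varphi(j)-g_j(i))\,\Delta_f[j,j+\mathbf e].$$

The value $g_j(i)\in\{0,1\}$ is constant on every block. If $j_k\ne i_k$ for all $k$, then $\varphi(j)=g_j(i)$ by (2). On each remaining block, some coordinate $j_k$ equals $i_k$ throughout. The sum of $\Delta_f[j,j+\mathbf e]$ over a sub-block is then the mixed difference of $f$ over a box with $k$th side $[i_k,i_k+1]$. Each edge of this box in direction $k$ has both ends in $G$ or both outside $G$. The sum therefore has modulus at most $2^{n-1}\omega(f)$. Together with (20), this proves (17). ∎

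The two theorems combine as follows.

**COROLLARY.** *Let $n\ge3$, and let $\sigma$ be continuous, of bounded variation, and satisfy (1). For positive numbers $B_J$, the following are equivalent.*

1. *There are layers with maximal steepness $O(B_J)$ and bounded Lebesgue constants.*
2. *There are layers with maximal steepness $O(B_J)$ such that, for every $F\in C([0,1]^n)$, the functions $x\mapsto\Omega(F(\cdot/J))(Jx)$ converge to $F$ uniformly as $J\to\infty$.*
3. *$J^{\gamma_n}=O(B_J)$.*

*Suppose in addition that $\sigma$ is as in Theorem 2(ii) and that $B_*\ge4^nM^{\gamma_n-1}$. Then, up to factors depending only on $n$ and $\sigma$,*

$$\inf\{\Lambda:\text{layers with }B\le B_*\}\asymp1+\log^+\frac{J^{\gamma_n}}{B_*}.\tag{21}$$

*Proof.* The operators in statement 2 have norm $\Lambda$, so 2 implies 1 by the uniform boundedness principle. By Theorem 1, statement 1 implies 3. For the layer (16) with $R=1$, estimate (17) bounds the uniform error by a constant times the modulus of continuity of $F$ at $1/J$. Thus 3 implies 2. For (21), use Theorem 1 and $\Lambda\ge1$, and then Theorem 2 with $R=\max\{1,4^nM^\gamma/B_*\}$. ∎

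We still have to evaluate the exponent. If a rank table is a Latin square, then

$$\sum_k\min\{\pi_k(a),\pi_k(b)\}=\binom n2-\frac12\sum_k|\pi_k(a)-\pi_k(b)|.\tag{22}$$

Equality of all the distance sums on the right is the condition defining *spatially balanced* Latin squares. Such squares are known to exist when $2n+1$ is prime (Le Bras, Gomes, & Selman, 2012; Le Bras, Perrault, & Gomes, 2012). Xia, Gomes, Selman, and Szeider (2026) found nearly balanced circulant squares for $n\equiv1\pmod3$, $4\le n\le52$. The equality cases below are instances of these known existence results, and we verify them only for completeness.

**THEOREM 3.** *For all $n\ge3$ we have $\gamma_n\ge\lceil n(n-2)/3\rceil$. Equality holds if $2n+1$ is prime or if $n\le11$. Moreover, $\gamma_n=(\frac13+o(1))n^2$.*

*Proof.* In each row of a rank table, the sum of $\min\{\pi_k(a),\pi_k(b)\}$ over all unordered pairs is $\sum_ss(n-1-s)=\binom n3$. The sums in (4) therefore have average $n\binom n3/\binom n2=n(n-2)/3$. This proves the inequality.

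Let $2n+1$ be prime, and let $\|z\|$ be the distance from $z$ to the nearest multiple of $2n+1$. With inverses taken modulo $2n+1$,

$$\pi_k(a):=\|ak^{-1}\|-1\tag{23}$$

is a rank table. For residues $a,b$ with $a$, $b$, $a\pm b$ all nonzero, put

$$S(a,b):=\sum_{u=1}^n\min\{\|au\|,\|bu\|\}.$$

The identity $\big|\|x\|-\|y\|\big|=\min\{\|x-y\|,\|x+y\|\}$ is checked by reducing to $0\le y\le x\le n$. It gives

$$2S(a,b)=n(n+1)-S(a-b,a+b),\qquad2S(a-b,a+b)=n(n+1)-S(-2b,2a).$$

Since $S(-2b,2a)=S(a,b)$, we get $S(a,b)=n(n+1)/3$. Every sum in (4) thus equals $S(a,b)-n=n(n-2)/3$.

For $n\le11$ this leaves $n=4,7,10$. Take $\pi_k(a):=\psi((a-k)\bmod n)$ with the following permutations.

| $n$ | $\psi(0),\dots,\psi(n-1)$ | Sums in (4) for $b-a=1,\dots,\lfloor n/2\rfloor$ |
|---|---|---|
| 4 | 0, 1, 2, 3 | 3, 2 |
| 7 | 0, 4, 1, 2, 3, 6, 5 | 12, 12, 11 |
| 10 | 0, 1, 5, 3, 4, 9, 2, 7, 6, 8 | 27, 27, 26, 27, 26 |

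Finally, deleting the last row and column of a rank table and re-ranking each row increases no entry. Hence $\gamma_n\le\gamma_{n+1}$. By the prime number theorem there is $n'\ge n$ with $n'=(1+o(1))n$ and $2n'+1$ prime. The asymptotic formula follows. ∎

**REMARKS.** First, the squares of Xia et al. (2026, Theorem 6) have all distance sums at least $(n(n+1)-2)/3$. By (22), equality in Theorem 3 therefore holds for all $n\equiv1\pmod3$ up to 52.

Second, raising the steepness of Lenze's original network does not make it stable. With midpoint centres and a common steepness, (8) holds for arbitrarily small $\delta_k$, and (14) is automatic. For large $J$, the argument with $X_3$ in Lemma 3 then applies with $\ell=\lfloor J^{1/4}\rfloor$. It gives $\Lambda\ge C^{-1}\log J$ for every finite $\beta$.

Third, for $n=2$ formula (4) gives $\gamma_2=0$, and the proof of Theorem 2(i) shows that constant steepness suffices. The obstruction thus begins one dimension above Lenze's examples.

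## 3. EXAMPLES

We take the sigmoid used by Lenze (1994), the integrated hat function

$$\sigma(\xi)=\int_{-\infty}^\xi\max\{0,1-|\tau|\}\,d\tau.$$

It satisfies (1) and the smoothness assumptions of Theorem 2(ii).

For volume data, $n=3$, the cyclic table $\pi_k(a)=(a-k)\bmod3$ is optimal. The centres are

$$t_j=j+\frac{\mathbf e}2+\frac{(j_2,j_3,j_1)}M+\frac{(j_3,j_1,j_2)}{M^2}.$$

With the common steepness $256(J+1)$, these networks interpolate all training data, have bounded Lebesgue constants, and converge uniformly for every continuous target. They use the same number of units and the same output weights as Lenze's networks. Changing one datum still changes only eight weights. For every steepness budget $B_*\ge64$, the best possible Lebesgue constant has order $1+\log^+(J/B_*)$.

In dimension five the choice of the table affects the exponent. The cyclic table has the sum $0+1+2+3+0=6$ for neighbouring columns. The table (23) is

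$$\begin{pmatrix}0&1&2&3&4\\4&0&3&1&2\\3&2&0&4&1\\2&4&1&0&3\\1&3&4&2&0\end{pmatrix},$$

and the entrywise minimum of any two of its columns has sum 5. It yields stable networks with steepness $O(J^5)$. By Theorem 1, no choice of centres and individual steepnesses as in Definition 1 achieves stability with $o(J^5)$.

## 4. CONCLUSIONS

For Lenze's learning rule, with one data-independent hyperbolic unit per cell that is saturated on the grid, we have found the exact order of steepness required for stability. For $n\ge3$ and continuous sigmoids of bounded variation satisfying (1), it is $J^{\gamma_n}$, with $\gamma_n$ given by (4). A small shear of the centres attains this order while preserving interpolation and one-shot learning.

The lower bound does not cover additional units, other learning rules, data-dependent hidden layers, or sigma-pi units that are not hyperbolic. Formula (4) determines the exponent in every dimension, but we have not proved that it always equals $\lceil n(n-2)/3\rceil$.
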